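\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\title{Finite/fixed-time Stabilization of Linear Systems in Hilbert Spaces with Sector-Bounded Quantization Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when a linear time-invariant (LTI) system in a Hilbert space can be brought exactly to zero by a controller that knows only the sector bound $\|y-x\|\le\delta\|x\|$, $0<\delta<1$, on the error of its state measurement $y$. The semigroup is assumed to be quasi-contractive, the control operator admissible, and the inputs locally square integrable. Let $H(r)$ be the time needed to halve every state of norm $r$ with unit control energy. If $H(r)/r$ is integrable at zero, then a sampled-data feedback with accumulating sampling instants achieves global fixed-time stabilization for every $\delta$ and every prescribed settling time. For three classes of plants this condition is also necessary, for arbitrary well-posed causal controllers and arbitrarily small $\delta$. These are all time-reversible systems, a class of single-input diagonal systems, and the equations $\dot x+(-\Delta)^s x=1_{\cO}u$, $s>1/2$, with the Dirichlet Laplacian on a smooth bounded domain and a non-dense open control region $\cO$. In the last family, finite-time stabilization under the sector bound is impossible for exactly one member, the classical heat equation $s=1$. Its best guaranteed decay with finite-energy inputs is doubly exponential.
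\end{abstract}

\section{Introduction}

A digital controller receives the state of a plant with a limited number of significant digits. The standard model of this limitation is the \textit{logarithmic quantizer} \cite{EM}. The standard way to analyze it is the \textit{sector bound}, which treats the quantization error as an unknown signal not exceeding a fixed fraction of the state \cite{FX}. An exponentially stabilizing bounded linear feedback tolerates such an error if the fraction is small. Finite-time stabilization is more demanding, since the whole state has to be removed although only its leading digits are ever seen. This leads to a question: \textit{which LTI systems can be stabilized in a finite time from measurements of finite relative precision?}

For finite-dimensional plants, Zhou, Polyakov and Zheng \cite{ZPZ} proved that homogeneous feedback gives finite/fixed-time stability when a sufficiently dense logarithmic quantizer is applied in coordinates that diagonalize a dilation. Their analysis rests on a sector bound in a homogeneous norm, supplemented in general by the ordinary one. Finite spherical quantizers \cite{ZPZ2} and quantizers for nonlinear homogeneous systems \cite{ZPZN} were designed later. Sampling of finite/fixed-time controllers is treated in \cite{PEP}.

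In infinite dimensions, finite-time stabilizers are known for homogeneous evolution equations \cite{PCR} and for the heat equation in one \cite{CN}, \cite{EPEP} and several \cite{Xiang} space dimensions. Robustness to input disturbances is studied in \cite{LRC}. These designs use the exact state. Quantized control of infinite-dimensional systems has been developed for asymptotic convergence (see, e.g., \cite{Wak}). To our knowledge, neither a general sufficient condition nor an obstruction valid for all controllers has been given for finite-time stabilization of such systems under the sector bound.

The key contribution of this paper is a criterion in terms of one open-loop quantity, the \textit{halving time} $H(r)$ of states of norm $r$ under controls of unit energy:
\begin{equation}\label{eq:D}
\int_0^1 \frac{H(r)}{r}\,dr<\infty .
\end{equation}
The reason behind it is that the next digit of the state cannot be read until the previous one has been removed, so the halving times add up. For quasi-contractive semigroups, admissible control operators and locally square integrable inputs, we prove the following.
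\begin{itemize}
\item Condition \eqref{eq:D} implies global fixed-time stabilizability by sampled-data feedback for every $\delta<1$ (Theorem \ref{thm:suff}). In finite dimensions, this covers every quantization density and every choice of coordinates.
\item If the free dynamics is a group, then \eqref{eq:D} is necessary, even for local convergence, arbitrarily small $\delta$ and controllers with unlimited memory (Corollary \ref{cor:group}).
\item Consider $\dot x+(-\Delta)^sx=1_\cO u$, $s>1/2$, with the Dirichlet Laplacian on a smooth bounded domain and a non-dense open set $\cO$. All these equations are null controllable in arbitrarily small time \cite{MZ}, \cite{Mil06}. They are finite-time stabilizable under the sector bound \textit{if and only if $s\ne1$} (Theorem \ref{thm:frac}).
\item For $s=1$, the best decay with finite energy is doubly exponential, and we determine exactly how fast the relative precision must improve near zero to restore local finite-time convergence (Theorem \ref{thm:heat}).
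\item For single-input diagonal systems with eigenvalues $-\lambda_k$ or $-i\lambda_k$, where $\lambda_k/k^2$ is positive and nondecreasing and the input coefficients are bounded above and below, the exact criterion is $\sum k/\lambda_k<\infty$ (Theorem \ref{thm:diag}).
\end{itemize}
The negative results concern controllers that must work for all errors within the sector bound. More knowledge of the quantizer can help: the heat equation is fixed-time stabilizable if each Fourier coefficient separately has a relative error at most $\delta<1$ (Theorem \ref{thm:heat}). The positive results assume an exact model and an unquantized input, and their sampling instants accumulate at the settling time.

Section \ref{sec:prob} states the problem. Section \ref{sec:pre} introduces two time functions and the required estimates for the Laplacian. Section \ref{sec:main} contains the main results, and Section \ref{sec:ex} gives examples.

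\subsection*{Notations}
$\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the norm and the inner product of a Hilbert space; for a control, $\|u\|$ is its $L^2$ norm in time; $P_E$ is the orthogonal projector onto a closed subspace $E$; $1_W$ is the indicator of a set $W$; $\mathcal K$ is the class of continuous strictly increasing functions on $[0,\infty)$ vanishing at zero; $C$ and $c$ are positive constants that may change from line to line.

\section{Problem statement}\label{sec:prob}

Let $X$ and $U$ be real or complex Hilbert spaces. The plant is
\begin{equation}\label{eq:sys}
\dot x=Ax+Bu,\qquad x(0)=x_0\in X,\qquad u(t)\in U .
\end{equation}
Throughout the paper, $A$ generates a strongly continuous semigroup $S$ which is quasi-contractive, i.e., $\|S(t)\|\le e^{at}$ for some $a\ge0$. The operator $B$ is admissible \cite{TW}, i.e.,
\[
\Phi_tu=\int_0^tS(t-\sigma)Bu(\sigma)\,d\sigma
\]
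defines a bounded operator from $L^2(0,t;U)$ to $X$. The solution $x(t)=S(t)x_0+\Phi_tu$ is then continuous, and $\|\Phi_t^*\varphi\|$ is nondecreasing in $t$ for each $\varphi\in X$.

The controller receives a signal $y(t)\in X$ such that
\begin{equation}\label{eq:sector}
\|y(t)-x(t)\|\le\omega(\|x(t)\|)\quad\text{for all }t .
\end{equation}
Unless stated otherwise, $\omega(r)=\delta r$ with $0<\delta<1$. This is the sector bound. It holds with $\delta=(1-\nu)/(1+\nu)$ if a logarithmic quantizer of density $\nu\in(0,1)$ is applied to the real coordinates of $x$ in an orthonormal basis \cite{FX}. By a \textit{general error bound} we mean a nondecreasing $\omega$ with $\omega(0)=0$ and $0<\omega(r)\le\delta r$ for $r>0$. We associate with it the sequence
\begin{equation}\label{eq:rj}
r_0=1,\qquad r_{j+1}=\omega(r_j).
\end{equation}

\begin{definition}\label{def:contr}\itshape
A controller is a set of pairs $(y,u)$ of functions on intervals $[0,t)$, $0\le t\le\infty$, which contains a pair if and only if it contains its restrictions to all shorter intervals $[0,t')$. A trajectory on $[0,t)$ consists of an initial state $x_0$ and such a pair, with $u\in L^2_{\rm loc}([0,t);U)$, for which the solution of \eqref{eq:sys} satisfies \eqref{eq:sector} on $[0,t)$. The controller is well posed on a set of initial states if every trajectory from this set on an interval $[0,t)$, $0\le t<\infty$, extends to a trajectory on $[0,\infty)$ with $y=x$ on $[t,\infty)$.
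\end{definition}

Every nonanticipating rule $y\mapsto u$ defines a controller, whether it is static, dynamic, time-varying or sampled. So does an inclusion $u(t)\in K(t,y(t))$. Well-posedness asks that a solution continue to exist, with finite energy on bounded intervals, if the measurement error is switched off.

\begin{definition}\itshape
A controller is a weak finite-time stabilizer if it is well posed on some ball $\|x_0\|\le R$, $R>0$, and every trajectory on $[0,\infty)$ from this ball has $x(t)=0$ for some $t$. It is a fixed-time stabilizer with settling time $T$ if it is well posed on $X$ and, for some $\alpha\in\mathcal K$, all trajectories on $[0,\infty)$ satisfy
\[
\sup_{t\ge0}\|x(t)\|+\|u\|\le\alpha(\|x_0\|),\qquad x(t)=0\ \text{ for }t\ge T .
\]
\end{definition}

Our aim is to decide when the plant has the following properties.
\begin{itemize}
\item[(W)] For some $\delta\in(0,1)$, there is a weak finite-time stabilizer.
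\item[(F)] For every $\delta\in(0,1)$ and every $T>0$, there is a fixed-time stabilizer with settling time $T$.
\end{itemize}
Clearly, (F) implies (W).

\section{Preliminary}\label{sec:pre}

\begin{definition}\itshape
A time $\tau>0$ halves $r>0$ if for every $z\in X$ with $\|z\|\le r$ there is $u$ with $\|u\|\le1$ and $\|S(\tau)z+\Phi_\tau u\|\le r/2$. The halving time $H(r)$ is the infimum of all $\tau\in(0,1]$ that halve $r$, and $H(r)=1$ if there are none.
\end{definition}

\begin{definition}\itshape
A closed subspace $E\ne\{0\}$ of $X$ is reversible if it is invariant under $S$ and the restriction of $S$ to $E$ extends to a strongly continuous group. For such $E$ and $\theta\in(0,1]$, the dead time $D(r)$ is the supremum of all $\tau\in(0,1]$ for which some $\varphi\in X$ satisfies
\begin{equation}\label{eq:dead}
\|\varphi\|=1,\qquad\|P_E\varphi\|\ge\theta,\qquad\|\Phi_\tau^*\varphi\|\le r,
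\end{equation}
and $D(r)=0$ if there are none.
\end{definition}

For instance, an eigenvector of $A$ spans a reversible subspace. Both $H$ and $D$ are nondecreasing. For a bounded nondecreasing $f\ge0$, any $c>0$ and any $\delta\in(0,1)$, the series $\sum_jf(c\delta^j)$ converges if and only if $\int_0^1f(r)r^{-1}dr$ does. We use this without further comment.

The next lemma is an instance of the duality between approximate null controllability and weak observability \cite{TWX}.

\begin{lemma}\label{lem:dual}\itshape
Let $\|S(\tau)\|\le1$. If $\|S(\tau)^*\varphi\|\le1/2$ for every unit vector $\varphi$ with $\|\Phi_\tau^*\varphi\|\le r$, then $H(r)\le\tau$.
\end{lemma}
\begin{IEEEproof}
The assumptions give $r\|S(\tau)^*\varphi\|\le\|\Phi_\tau^*\varphi\|+\frac r2\|\varphi\|$ for all $\varphi$. The left side is the support function of $\{S(\tau)z:\|z\|\le r\}$. The right side is the support function of the weakly compact convex set $\{v-\Phi_\tau u:\|u\|\le1,\ \|v\|\le r/2\}$. Hence the first set is contained in the second.
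\end{IEEEproof}

Let $\Omega\subset\R^n$ be a bounded connected open set with $C^\infty$ boundary, and let $L=-\Delta$ with the Dirichlet condition on the real space $L^2(\Omega)$. Let $e_1,e_2,\dots$ be an orthonormal basis of its eigenfunctions, with $e_1>0$. Let $\Pi_\Lambda$ be the projector onto the eigenfunctions with eigenvalues at most $\Lambda^2$.

\begin{proposition}\label{prop:known}\itshape
Let $\cO\subset\Omega$ be open and nonempty.
\begin{enumerate}
\item \cite{LR}, \cite{LZ} There is $C_0\ge1$ such that $\|\Pi_\Lambda\psi\|\le C_0e^{C_0\Lambda}\|1_\cO\Pi_\Lambda\psi\|$ for all $\psi$ and $\Lambda\ge0$.
\item \cite{FZ}, \cite[Theorem 1.2]{Xiang} There are $C,\kappa>0$ such that, for every $\tau>0$, every state $z$ of $\dot x+Lx=1_\cO u$ can be steered to zero in time $\tau$ with $\|u\|\le Ce^{\kappa/\tau}\|z\|$.
\item \cite{Dav} If an open set $W\subset\Omega$ is at distance $d$ from $\cO$, then $\|1_\cO e^{-tL}1_W\|\le e^{-d^2/(4t)}$ for $t>0$.
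\end{enumerate}
\end{proposition}

The first statement and the triangle inequality give
\begin{equation}\label{eq:spec}
\|\psi\|\le C_0e^{C_0\Lambda}\big(\|1_\cO\psi\|+2\|(I-\Pi_\Lambda)\psi\|\big).
\end{equation}
We also need the following consequence of the two-constants theorem.

\begin{proposition}\cite{Ran}\label{prop:two}\itshape\
Let $\mathcal D\subset\mathbb C$ be a domain, $J\subset\mathcal D$ a closed segment of positive length, and $K\subset\mathcal D$ a compact set. There is $\beta>0$ such that $\sup_K|f|\le(\sup_J|f|)^\beta$ for every holomorphic $f$ with $|f|\le1$ on $\mathcal D$.
\end{proposition}

For $0<s<1$, a nonzero function $\varphi$ and $L^s\varphi$ cannot vanish on a common open set. R\"uland and Salo \cite{RS1}, \cite{RS2} quantified this property for the fractional Laplacian on $\R^n$ and applied it to approximate controllability. We need a version for $L^s$ in which the loss at frequency $\Lambda$ is only $e^{C\Lambda}$, and we prove it directly. The kernel in Step 3 is that of the Caffarelli--Silvestre extension \cite{CS}.

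\begin{lemma}\label{lem:anti}\itshape
Let $1/2<s<1$ and let $\cO\subset\Omega$ be open and nonempty. There are $b,\beta,C>0$ with the following property. If $\|\varphi\|\le1$, $0<\eta\le1$ and
\begin{equation}\label{eq:small}
|\langle\varphi,\chi\rangle|+|\langle\varphi,L^s\chi\rangle|\le\eta\|L^2\chi\|\qquad\forall\chi\in C_c^\infty(\cO),
\end{equation}
then $\|e^{-b\sqrt L}\varphi\|\le C\eta^\beta$.
\end{lemma}
\begin{IEEEproof}
Let $\cB_\rho$ denote the ball of radius $\rho$ about a fixed point of $\cO$, and choose $\ell>0$ with $\cB_{4\ell}\subset\cO$. Let $C_0$ be the constant in \eqref{eq:spec} for the set $\cB_{\ell/2}$, and put $b=C_0+2$. The exponent $\beta>0$ may decrease from line to line. No constant depends on $\varphi$, $\chi$ or $\eta$.

\textit{Step 1: reduction to one variable.} Take $\chi\in C_c^\infty(\cB_\ell)$ with $\|L^2\chi\|=1$, and put $w(t)=\langle\varphi,\cos(t\sqrt L)\chi\rangle$. This function is even, and $|w|+|w''|\le C$ on $\R$. By the finite speed of propagation of waves, $\cos(t\sqrt L)\chi\in C_c^\infty(\cO)$ for $|t|\le2\ell$. Thus \eqref{eq:small} gives
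\[
|w(t)|+|\langle\varphi,L^s\cos(t\sqrt L)\chi\rangle|\le\eta,\qquad|t|\le2\ell .
\]
Since $\xi^{2s}=c_s\int_0^\infty(1-\cos\sigma\xi)\sigma^{-1-2s}d\sigma$ for $\xi>0$, with $c_s>0$, we have
\[
2\langle\varphi,L^s\cos(t\sqrt L)\chi\rangle=c_s\int_0^\infty\frac{2w(t)-w(t+\sigma)-w(t-\sigma)}{\sigma^{1+2s}}\,d\sigma .
\]
Let $|t|\le\ell$. The range $\sigma<\ell\sqrt\eta$ contributes at most $C\eta^{1-s}$ to the integral, because $|w''|\le C$. In the range $\sigma>\ell\sqrt\eta$, the values of $w$ at points of $[-2\ell,2\ell]$ contribute at most $C\eta\cdot\eta^{-s}$. The rest of the integral equals $-G(t)$, where
\[
G(z)=\int_{2\ell}^\infty w(\sigma)\big[(\sigma-z)^{-1-2s}+(\sigma+z)^{-1-2s}\big]d\sigma .
\]
Therefore $|G|\le C\eta^{1-s}$ on $[-\ell,\ell]$.

\textit{Step 2: moments.} The function $G$ is holomorphic and bounded by $C$ for $|z|<3\ell/2$. By Proposition \ref{prop:two}, $|G(z)|\le C\eta^\beta$ for $|z|\le\ell$. Its Taylor series is
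\[
G(z)=2\sum_{k\ge0}\binom{2s+2k}{2k}\mu_kz^{2k},\qquad\mu_k=\int_{2\ell}^\infty w(\sigma)\sigma^{-1-2s-2k}d\sigma .
\]
The binomial coefficients are at least one, so the Cauchy estimates give $|\mu_k|\le C\eta^\beta\ell^{-2k}$.

\textit{Step 3: change of the kernel.} The function
\[
F(z)=\int_{2\ell}^\infty w(\sigma)(\sigma^2+z)^{-s-1/2}d\sigma
\]
is holomorphic and bounded by $C$ for $\operatorname{Re}z>-\ell^2$. On $[0,\ell^2/2]$ it equals $\sum_k\binom{-s-1/2}{k}\mu_kz^k$. Since $|\binom{-s-1/2}{k}|\le k+1$, we have $|F|\le C\eta^\beta$ on this segment. Proposition \ref{prop:two} yields $|F(b^2)|\le C\eta^\beta$. Adding the integral over $[0,2\ell]$, where $|w|\le\eta$, we obtain
\begin{equation}\label{eq:psi}
|\langle\psi,\chi\rangle|\le C\eta^\beta\|L^2\chi\|\qquad\forall\chi\in C_c^\infty(\cB_\ell),
\end{equation}
where
\[
\psi=\Theta(\sqrt L)\varphi,\qquad\Theta(\xi)=\int_0^\infty\frac{\cos\sigma\xi}{(\sigma^2+b^2)^{s+1/2}}\,d\sigma .
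\]
By Basset's formula, $\Theta(\xi)$ is a positive multiple of $\xi^sK_s(b\xi)$. The modified Bessel function $K_s$ is positive, and $K_s(\xi)\sim\sqrt{\pi/(2\xi)}\,e^{-\xi}$ at infinity \cite[Ch.~10]{NIST}. Hence, on the spectrum of $\sqrt L$,
\begin{equation}\label{eq:Theta}
ce^{-b\xi}\le\Theta(\xi)\le Ce^{-(b-1)\xi}.
\end{equation}

\textit{Step 4: from a ball to $\Omega$.} Choose $\vartheta\in C_c^\infty(\cB_\ell)$ with $\vartheta\ge0$ and $\vartheta=1$ on $\cB_{\ell/2}$. By \eqref{eq:Theta} and elliptic regularity, $\psi$ is smooth and $\|L^2(\vartheta\psi)\|\le C$. Taking $\chi=\vartheta\psi$ in \eqref{eq:psi} gives $\|1_{\cB_{\ell/2}}\psi\|\le C\eta^\beta$. Now \eqref{eq:spec} and \eqref{eq:Theta} imply
\[
\|\psi\|\le Ce^{C_0\Lambda}\big(\eta^\beta+e^{-(C_0+1)\Lambda}\big),\qquad\Lambda\ge0 .
\]
Making the two terms equal, we get $\|\psi\|\le C\eta^{\beta/(C_0+1)}$. Finally, $\|e^{-b\sqrt L}\varphi\|\le C\|\psi\|$ by \eqref{eq:Theta}.
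\end{IEEEproof}

\section{Finite/fixed-time Control under the Sector Bound}\label{sec:main}

We first prove a sufficient condition in terms of $H$ and a necessary condition in terms of $D$. Next, we show that they meet for three classes of plants.

\subsection{Fixed-time stabilization with arbitrary quantization density}

The controller samples $y$ and removes the measured vector by an open-loop control. What remains is essentially the measurement error, which is a fixed fraction of the previous state. The concatenation of controls on shrinking intervals goes back to \cite{LR}; see also \cite{Mil10}, \cite{CN}.

\begin{theorem}\label{thm:suff}\itshape
If \eqref{eq:D} holds, then the system \eqref{eq:sys} has the property {\rm(F)}. The stabilizer can be chosen as a sampled-data law in which the last sample alone determines the next sampling interval and the control on it.
\end{theorem}
\begin{IEEEproof}
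Fix $\delta$ and $T$. Choose an integer $m\ge1$, a number $0<h\le\min\{T,1\}$ and an integer $N\ge1$ such that
\[
q:=e^{ah}\delta+2^{1-m}<1,\qquad q^N\frac{1+\delta}{1-\delta}\le\frac12 .
\]
If $\tau$ halves $R$, then by scaling the norm of any $z$ can be halved in time $\tau$ with $\|u\|\le\|z\|/R$. Repeating this $m$ times gives a control with
\begin{equation}\label{eq:block}
\|S(m\tau)z+\Phi_{m\tau}u\|\le2^{-m}\|z\|,\qquad\|u\|\le2\|z\|/R .
\end{equation}

We select $R_j>0$ and times $\tau_j$ that halve $R_j$, $j\in\mathbb Z$, so that $\sum_j\tau_j\le\varepsilon:=h/(mN)$. For $j\ge j_0$, take $R_j=2^{-\lfloor j/2\rfloor}$ and $\tau_j<H(R_j)+2^{-j}$. By \eqref{eq:D}, if $j_0$ is large then these times exist and their sum is at most $\varepsilon/2$. For $j<j_0$, take $R_j$ so small that $\tau_j<\varepsilon2^{j-j_0-1}$ is possible. Here we use that \eqref{eq:D} implies $H(r)\to0$ as $r\to0$.

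Put $t_0=0$. If $y(t_i)=0$, then $x(t_i)=0$ and the control is zero from then on. Otherwise, find $j$ with $2^{-j-1}<\|y(t_i)\|\le2^{-j}$ and put $t_{i+1}=t_i+m\tau_j$. On $[t_i,t_{i+1})$ apply the control of least norm satisfying \eqref{eq:block} with $z=y(t_i)$, $\tau=\tau_j$, $R=R_j$. After the time $t_*=\sup_it_i$, apply $u=0$. We have
\[
x(t_{i+1})=S(m\tau_j)\big(x(t_i)-y(t_i)\big)+\big(S(m\tau_j)y(t_i)+\Phi_{m\tau_j}u(t_i+\cdot)\big),
\]
so $\|x(t_{i+1})\|\le q\|x(t_i)\|$. It follows that $\|y(t_{i+l})\|\le\frac12\|y(t_i)\|$ for $l\ge N$. Thus each index $j$ is used at most $N$ times, and $t_*\le Nm\varepsilon\le T$.

Since $\|y(t_i)\|\le2\|x_0\|$, only indices with $2^{-j}<4\|x_0\|$ are used. Hence
\[
\|u\|\le2N\sum_{j:\ 2^{-j}<4\|x_0\|}2^{-j}/R_j .
\]
This bound is finite, nondecreasing in $\|x_0\|$ and tends to zero with $\|x_0\|$, so it is dominated by a function of class $\mathcal K$. As $u\in L^2$, the solution is continuous, and therefore $x(t)=0$ for $t\ge t_*$. Also $\|x(t)\|\le e^{aT}\|x_0\|+\|\Phi_T\|\|u\|$. Finally, the recursion can be continued with $y=x$ from any instant, with the same estimates, so the controller is well posed.
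\end{IEEEproof}

\begin{corollary}\label{cor:fin}\itshape
Let $X=\R^n$ and let $(A,B)$ be a controllable pair of matrices. Suppose that the coordinates of $x$ in an arbitrary basis are measured through logarithmic quantizers of arbitrary density. Then for every $T>0$ there is a sampled-data fixed-time stabilizer with settling time $T$, whose control is piecewise constant on each sampling interval.
\end{corollary}
\begin{IEEEproof}
Choose the inner product that makes the basis orthonormal. For small $\tau$, the plant discretized with a zero-order hold of step $\tau/n$ is controllable. Its $n$-step Gramian is analytic in $\tau$, so its inverse has norm at most $C\tau^{-p}$ for some $p>0$. Hence every $z$ is steered to zero in time $\tau$ by a step function with $\|u\|\le C\tau^{-p}\|z\|$, and $H(r)\le Cr^{1/p}$. It remains to use these controls in the proof of Theorem \ref{thm:suff}.
\end{IEEEproof}

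\begin{remark}\itshape
Corollary \ref{cor:fin} needs neither the density condition nor the special coordinates of \cite{ZPZ}. On the other hand, its controller stores the last sample, whereas the feedback of \cite{ZPZ} is memoryless.
\end{remark}

\subsection{An obstruction for all controllers}

Fix a reversible subspace $E$ and $\theta\in(0,1]$. Let $M\ge1$ bound the norms of $S(t)$ and $(S(t)|_E)^{-1}$ for $0\le t\le1$, and put $c_0=\theta/(8M^2)$. As in data-rate lower bounds \cite{NFZE}, we follow a nested family of initial states that the controller cannot distinguish. Here the dead time limits how often this family has to shrink.

\begin{lemma}\label{lem:adv}\itshape
Let $\omega$ be a general error bound, let $D(r)>0$ for all $r>0$, and let a controller be well posed on the ball $\|x_0\|\le R$. Put $\rho_0=R$ and $\rho_{j+1}=\omega(c_0\rho_j)/M$. Then there are a trajectory on $[0,\infty)$ from this ball and instants $0=t_0<t_1<\cdots$ such that, for each $j$,
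\begin{enumerate}
\item $\|x(t)\|\ge c_0\rho_j$ on $[t_j,t_{j+1}]$;
\item either $t_{j+1}-t_j=\frac12D(c_0\rho_j)$, or $\|u\|_{L^2(t_j,t_{j+1})}=1$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Write $x^\xi(t)=S(t)\xi+\Phi_tu$. We construct inductively $t_j$, a vector $\xi_j\in E$ and a pair $(y,u)$ on $[0,t_j)$, so that every element of
\[
\Xi_j=\{\xi\in E:\ \|S(t_j)(\xi-\xi_j)\|\le\rho_j\}
\]
has norm at most $R$ and forms a trajectory with this pair. We start with $t_0=0$ and $\xi_0=0$.

Given step $j$, put $\tau=\frac12D(c_0\rho_j)$ and take $\varphi$ satisfying \eqref{eq:dead} with $r=c_0\rho_j$. Define $w\in E$ by
\[
S(\tau)w=\pm\frac{\rho_j}{2M}\frac{P_E\varphi}{\|P_E\varphi\|}.
\]
Then $\|w\|\le\rho_j/2$ and $|\langle S(\tau)w,\varphi\rangle|\ge\theta\rho_j/(2M)=4Mc_0\rho_j$. Hence, for one of the two signs,
\begin{equation}\label{eq:sign}
\big|\langle S(\tau)(x^{\xi_j}(t_j)+w),\varphi\rangle\big|\ge4Mc_0\rho_j .
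\end{equation}
Fix this sign and define $\xi_{j+1}\in\Xi_j$ by $S(t_j)(\xi_{j+1}-\xi_j)=w$. By well-posedness, the trajectory $\hat x=x^{\xi_{j+1}}$ can be continued with $y=\hat x$ from the time $t_j$ on. Let $t_{j+1}$ be the largest $t\le t_j+\tau$ with $\|u\|_{L^2(t_j,t)}\le1$, and keep the continuation on $[t_j,t_{j+1})$. This gives property 2).

Let $t\in[t_j,t_{j+1}]$. Put $v(\sigma)=u(t_j+\sigma)$ for $\sigma<t-t_j$, and $v(\sigma)=0$ otherwise. Then
\[
S(t_j+\tau-t)\hat x(t)=S(\tau)\hat x(t_j)+\Phi_\tau v,\qquad|\langle\Phi_\tau v,\varphi\rangle|\le c_0\rho_j .
\]
Together with \eqref{eq:sign}, this yields $\|\hat x(t)\|\ge3c_0\rho_j$. For $\xi\in\Xi_{j+1}$ we have
\begin{equation}\label{eq:hide}
\|x^\xi(t)-\hat x(t)\|=\|S(t)(\xi-\xi_{j+1})\|\le M\rho_{j+1}=\omega(c_0\rho_j)\le c_0\rho_j .
\end{equation}
Thus $\|x^\xi(t)\|\ge c_0\rho_j$. As $\omega$ is nondecreasing, \eqref{eq:hide} shows that the same signal $y=\hat x$ satisfies \eqref{eq:sector} for the state $x^\xi$ on $[t_j,t_{j+1})$. At $t=t_j$, \eqref{eq:hide} gives $\|S(t_j)(\xi-\xi_j)\|\le c_0\rho_j+\rho_j/2\le\rho_j$. So $\Xi_{j+1}\subset\Xi_j$, and the induction step is complete.

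The sets $\Xi_j$ are nested, nonempty and weakly compact, so they have a common point $x_0$. It gives a trajectory on $[0,\sup_jt_j)$ with property 1). If this interval is bounded, we extend the trajectory by well-posedness.
\end{IEEEproof}

\begin{theorem}\label{thm:nec}\itshape
Let $\omega$ be a general error bound and let $r_j$ be given by \eqref{eq:rj}. If $\sum_jD(r_j)=\infty$ for some reversible $E$ and some $\theta\in(0,1]$, then there is no weak finite-time stabilizer. In particular, {\rm(W)} fails if $\int_0^1D(r)r^{-1}dr=\infty$.
\end{theorem}
\begin{IEEEproof}
The divergence implies $D(r)>0$ for all $r>0$. Let a controller be well posed on a ball of radius $R$, and take the trajectory of Lemma \ref{lem:adv}. Choose an integer $p\ge1$ with $\delta^p\le\min\{c_0,1/M,R\}$. Since $r_{i+p}\le\delta^pr_i$, the inequality $\rho_j\ge r_i$ implies $c_0\rho_j\ge r_{i+p}$ and $\rho_{j+1}\ge r_{i+2p+1}$. Starting from $\rho_0\ge r_p$, we get $c_0\rho_j\ge r_{(2p+1)(j+1)}$. The sequence $D(r_i)$ is nonincreasing, so $\sum_jD(c_0\rho_j)=\infty$.

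Suppose that the $t_j$ are bounded. Since $u$ is square integrable on bounded intervals, the second alternative in 2) holds for finitely many $j$ only. Then $\sum_j(t_{j+1}-t_j)=\infty$, which is a contradiction. Hence $t_j\to\infty$, and by 1) the state never vanishes.
\end{IEEEproof}

\begin{corollary}\label{cor:group}\itshape
If $S$ extends to a strongly continuous group on $X\neq\{0\}$, then {\rm(W)}, {\rm(F)} and \eqref{eq:D} are equivalent.
\end{corollary}
\begin{IEEEproof}
It remains to show that (W) implies \eqref{eq:D}. Take $E=X$ and $\theta=1$. If $0<\tau<H(r)$, there is $z$ with $\|z\|\le r$ such that $-S(\tau)z$ lies outside the closed convex set $\{\Phi_\tau u:\|u\|\le1\}$. Separation gives a unit vector $\varphi$ with $\|\Phi_\tau^*\varphi\|<|\langle S(\tau)z,\varphi\rangle|\le Mr$. Thus $H(r)\le D(Mr)$, and Theorem \ref{thm:nec} applies.
\end{IEEEproof}

\subsection{Classical and fractional heat equations}

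Let $\Omega$ and $L$ be as in Section \ref{sec:pre}. Let $\cO\subset\Omega$ be open, nonempty and not dense in $\Omega$. Consider
\begin{equation}\label{eq:frac}
\dot x+L^sx=1_\cO u,\qquad X=U=L^2(\Omega).
\end{equation}
Here $S(t)=e^{-tL^s}$ is a self-adjoint contraction, $\sup_t\|\Phi_t\|<\infty$, and $\|\Phi_\tau^*\varphi\|^2=\int_0^\tau\|1_\cO S(t)\varphi\|^2dt$.

\begin{theorem}\label{thm:frac}\itshape
Let $s>1/2$. If $s\ne1$, then the system \eqref{eq:frac} satisfies \eqref{eq:D} and has the property {\rm(F)}. If $s=1$, then it does not have the property {\rm(W)}.
\end{theorem}
\begin{IEEEproof}
In the first two cases, $r=2^{-j}$ with $j$ large, and $\varphi$ is a unit vector with $\|\Phi_\tau^*\varphi\|\le r$.

\textit{Case $s>1$.} There is $t\in[\tau/2,\tau]$ with $\|1_\cO S(t)\varphi\|\le r\sqrt{2/\tau}$. By \eqref{eq:spec},
\[
\|S(\tau)\varphi\|\le\|S(t)\varphi\|\le C_0e^{C_0\Lambda}\big(r\sqrt{2/\tau}+2e^{-\tau\Lambda^{2s}/2}\big).
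\]
For $\Lambda=j/(2C_0)$ and $\tau=2(C_0+1)\Lambda^{1-2s}$, the right side tends to zero as $j\to\infty$. Lemma \ref{lem:dual} gives $H(2^{-j})\le Cj^{1-2s}$, which is summable.

\textit{Case $1/2<s<1$.} Assume that $h:=r^{2/5}\le\tau$. For $\chi\in C_c^\infty(\cO)$ with $\|L^2\chi\|=1$, put $g(t)=\langle S(t)\varphi,\chi\rangle$. Then $\|g\|_{L^2(0,h)}\le Cr$ and $|g''|\le\|L^{2s}\chi\|\le C$. By Taylor's formula, the affine function $g(0)+g'(0)t$ has norm at most $C(r+h^{5/2})=2Cr$ in $L^2(0,h)$. Hence $h^{1/2}|g(0)|+h^{3/2}|g'(0)|\le Cr$. Since $g(0)=\langle\varphi,\chi\rangle$ and $g'(0)=-\langle\varphi,L^s\chi\rangle$, the inequality \eqref{eq:small} holds with $\eta=Cr^{2/5}$.

Lemma \ref{lem:anti} gives $\|e^{-b\sqrt L}\varphi\|\le Cr^\beta$ for some $\beta>0$. Therefore
\[
\|S(\tau)\varphi\|\le\|\Pi_\Lambda\varphi\|+e^{-\tau\Lambda^{2s}}\le Ce^{b\Lambda}r^\beta+e^{-\tau\Lambda^{2s}} .
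\]
Take $\Lambda=\beta j/(2b)$ and $\tau=2\Lambda^{-2s}$. For large $j$ we have $h\le\tau$, and the right side tends to $e^{-2}<1/2$. Lemma \ref{lem:dual} gives $H(2^{-j})\le Cj^{-2s}$, which is summable. In both cases, (F) follows from Theorem \ref{thm:suff}.

\textit{Case $s=1$.} As in lower bounds for the cost of fast controls \cite{Mil04}, we use a test function supported away from $\cO$. Choose a ball $W\subset\Omega$ at a distance $d>0$ from $\cO$. Let $E$ be the span of $e_1$, $\theta=\|1_We_1\|$ and $\varphi=1_We_1/\theta$. Then $\|\varphi\|=1$ and $\|P_E\varphi\|=\theta$. By Proposition \ref{prop:known}, $\|\Phi_\tau^*\varphi\|\le e^{-d^2/(4\tau)}$ for $\tau\le1$. Hence, for small $r$,
\begin{equation}\label{eq:Dheat}
D(r)\ge\frac{d^2}{4\ln(1/r)} .
\end{equation}
The integral in Theorem \ref{thm:nec} diverges, so (W) fails.
\end{IEEEproof}

\begin{remark}\itshape
The two positive cases hold for different reasons. For $s>1$ the dissipation is strong enough. For $s<1$ it is weaker, but the operator is nonlocal, so the control acts on distant parts of $\Omega$ without the Gaussian delay \eqref{eq:Dheat}.
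\end{remark}

The next theorem describes what can still be achieved for the heat equation.

\begin{theorem}\label{thm:heat}\itshape
Consider \eqref{eq:frac} with $s=1$.
\begin{enumerate}
\item There are $c_1,c_2>0$, depending only on $\Omega$ and $\cO$, such that the following holds for every $\delta\in(0,1)$ with $\gamma_1=c_1\ln(1/\delta)$ and $\gamma_2=c_2\ln(2/\delta)$. Some controller, well posed on $X$, ensures $u\in L^2(0,\infty;U)$ and
\[
\|x(t)\|\le C\exp(-ce^{\gamma_1t})\|x_0\|,\qquad t\ge0 .
\]
Conversely, let a controller be well posed on a ball $\|x_0\|\le R$, and let its trajectories from this ball have $u\in L^2(0,\infty;U)$. Then one of them satisfies $\|x(t)\|\ge\exp(-Ce^{\gamma_2t})$ for some $C$ and all $t\ge0$.
\item For a general error bound $\omega$, a weak finite-time stabilizer exists if and only if
\begin{equation}\label{eq:prec}
\sum_{j\ge1}\frac1{\ln(1/r_j)}<\infty .
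\end{equation}
In this case it can be chosen so that, for $\|x_0\|\le1$, the settling time is uniformly bounded and $\|x(t)\|\le C\|x_0\|^{1/4}$.
\item Replace \eqref{eq:sector} by $|\langle y-x,e_k\rangle|\le\delta|\langle x,e_k\rangle|$ for all $k$. Then for all $\delta\in(0,1)$ and $T>0$ there is a fixed-time stabilizer with settling time $T$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
All controllers below sample on a fixed grid and are well posed for the same reason as in Theorem \ref{thm:suff}. In parts 1) and 2), the control on $[t_j,t_{j+1})$ is the null control of Proposition \ref{prop:known} for $z=y(t_j)$. Then
\begin{equation}\label{eq:step}
\|x(t_{j+1})\|\le\omega(\|x(t_j)\|),\qquad
\|u\|_{L^2(t_j,t_{j+1})}+\max_{[t_j,t_{j+1}]}\|x\|\le Ce^{\kappa/(t_{j+1}-t_j)}\|x(t_j)\| .
\end{equation}

1) Take $c_1=1/(2\kappa)$, $t_1=0$ and $t_{j+1}-t_j=1/(\gamma_1j)$. The last expression in \eqref{eq:step} is at most $C\delta^{j/2}\|x_0\|$. If $t\in[t_j,t_{j+1}]$, then $\gamma_1t\le1+\ln j$, i.e., $j\ge e^{\gamma_1t-1}$. This proves the upper bound.

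For the converse, apply Lemma \ref{lem:adv} with $E$ and $\theta$ from the proof of \eqref{eq:Dheat}. We have $\rho_j=Re^{-j\ell}$ with $\ell=\ln(M/(c_0\delta))$. The total energy is finite, so $t_{j+1}-t_j\ge d^2/(8(j\ell+C))$ for all large $j$. Hence $t_j\ge\frac{d^2}{8\ell}\ln j-C$ for $j\ge1$. For $t\in[t_j,t_{j+1}]$ we obtain $j\le Ce^{8\ell t/d^2}$ and $\|x(t)\|\ge c_0Re^{-j\ell}$. It remains to note that $8\ell/d^2\le c_2\ln(2/\delta)$, where $c_2$ depends only on $d$, $M$ and $c_0$.

2) Necessity follows from Theorem \ref{thm:nec} and \eqref{eq:Dheat}. For sufficiency, take $t_0=0$, $t_1=1$ and $t_{j+1}-t_j=2\kappa/\ln(1/r_j)$ for $j\ge1$. By \eqref{eq:prec}, the $t_j$ have a finite limit, after which we set $u=0$. If $\|x_0\|\le1$, then $\|x(t_j)\|\le\min\{r_j,\|x_0\|\}$. So the last expression in \eqref{eq:step} is at most $Cr_j^{1/4}\|x_0\|^{1/4}$, which is summable because $r_j\le\delta^j$.

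3) The assumption gives $\|\Pi_\Lambda(y-x)\|\le\delta\|\Pi_\Lambda x\|$ for every $\Lambda$, so the low modes can be treated separately, as in \cite{LR}. By Proposition \ref{prop:known}, $\|S(h)\varphi\|\le C_0e^{C_0\Lambda}h^{-1/2}\|\Phi_h^*\varphi\|$ for $\varphi$ in the range of $\Pi_\Lambda$. By duality, for every $z$ there is a control with
\[
\Pi_\Lambda(S(h)z+\Phi_hu)=0,\qquad\|u\|\le C_0e^{C_0\Lambda}h^{-1/2}\|\Pi_\Lambda z\| .
\]
When applied with $z$ equal to the current measurement, it multiplies $\|\Pi_\Lambda x\|$ by at most $\delta$.

Divide $[0,T)$ into stages of lengths $T2^{-l}$, $l\ge1$. In the first half of stage $l$, make $8^l$ such steps with $\Lambda=4^l$ and $h=T16^{-l}/2$. In the second half, and after the time $T$, apply $u=0$. Let $n_l$ be the norm of the state at the beginning of stage $l$. Summing a geometric series, we see that the norms of the control and of the state during this stage are at most $G_ln_l$, where $G_l=C4^le^{C_04^l}$. Estimating the low and high modes separately, we get
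\[
n_{l+1}\le\big(\delta^{8^l}+G_le^{-T8^l/2}\big)n_l\le Ce^{-c8^l}n_l .
\]
Thus $\sum_lG_ln_l\le C\|x_0\|$, which proves the claim.
\end{IEEEproof}

\subsection{Single-input diagonal systems}

Let $X=\ell^2$ over $\mathbb C$, $U=\mathbb C$, and
\begin{equation}\label{eq:diag}
\dot x_k=-\zeta\lambda_kx_k+b_ku,\qquad k\ge1,
\end{equation}
where $\zeta=1$ (parabolic case) or $\zeta=i$ (dispersive case). Assume that
\begin{equation}\label{eq:hyp}
\lambda_1>0,\qquad\lambda_k/k^2\text{ is nondecreasing},\qquad0<\inf_k|b_k|\le\sup_k|b_k|<\infty .
\end{equation}
Then $\lambda_{k+l}\ge\lambda_k+\lambda_l$, so $|\lambda_l-\lambda_k|\ge\lambda_{|l-k|}$ for $l\ne k$. Admissibility follows from $\sum1/\lambda_k<\infty$ if $\zeta=1$, and from Ingham's inequality \cite{TW} if $\zeta=i$.

\begin{theorem}\label{thm:diag}\itshape
Under \eqref{eq:hyp}, the system \eqref{eq:diag} is null controllable in arbitrarily small time, and each of {\rm(W)}, {\rm(F)} and \eqref{eq:D} is equivalent to
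\begin{equation}\label{eq:muntz}
\sum_{k\ge1}\frac k{\lambda_k}<\infty .
\end{equation}
\end{theorem}
\begin{IEEEproof}
\textit{Step 1: null controls.} We use the moment method \cite{FR}. For $\Lambda\ge1$, put $\Lambda_l=\max\{\Lambda,\lambda_l\}$ and
\[
Q=\prod_{l\ge1}\frac{\Lambda_l}{\lambda_l},\qquad
\tau=2\sqrt3\Big(\frac1\Lambda+2\sum_{l\ge1}\frac1{\Lambda_l}\Big),\qquad
\sigma_\Lambda(\xi)=\Big(\frac{\sin(\sqrt3\xi/\Lambda)}{\sqrt3\xi/\Lambda}\Big)^2 .
\]
The elementary inequality $(\sin v/v)^2\le(1+v^2/3)^{-1}$ gives $\sigma_\Lambda(\xi)\le(1+\xi^2/\Lambda^2)^{-1}$ on $\R$. Define the entire functions
\[
F_k(\xi)=\sigma_\Lambda(\xi)\prod_{l\ne k}\Big(1+\frac{\xi^2}{\zeta^2(\lambda_l-\lambda_k)^2}\Big)\sigma_{\Lambda_{|l-k|}}(\xi).
\]
On $\R$, a factor with $|l-k|=p$ has modulus at most $(\Lambda_p/\lambda_p)^2$, and each $p$ occurs at most twice. So all partial products have exponential type at most $\tau$ and are bounded on $\R$ by $Q^4(1+\xi^2/\Lambda^2)^{-1}$. By the Paley--Wiener theorem and dominated convergence,
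\[
F_k(\xi)=\int_{-\tau}^\tau g_k(t)e^{-i\xi t}dt,\qquad\|g_k\|\le CQ^4\sqrt\Lambda ,
\]
where $g_k$ vanishes outside $[-\tau,\tau]$. Since $F_k(0)=1$ and $F_k(i\zeta(\lambda_l-\lambda_k))=0$ for $l\ne k$, the control
\[
u(t)=-\sum_k\frac{z_k}{b_k}e^{-\zeta\lambda_kt}g_k(t-2\tau)
\]
satisfies $z_l+b_l\int_0^{3\tau}e^{\zeta\lambda_lt}u(t)dt=0$ for all $l$. Thus it steers $z$ to zero in time $3\tau$.

We claim that this series converges in $L^2$, with $\|u\|\le C_1\Lambda Q^4\|z\|$ and $C_1$ independent of $\Lambda$. For $\zeta=1$, its terms vanish for $t<\tau$, and the claim follows from the Cauchy--Schwarz inequality and $\sum_ke^{-2\lambda_k\tau}\le C\Lambda$. For $\zeta=i$, the Fourier transform of $u$ is bounded by $CQ^4\sum_k|z_k|p_k(\xi)$, where $p_k(\xi)=(1+(\xi+\lambda_k)^2/\Lambda^2)^{-1}$. We have $\sum_kp_k\le C\Lambda$ and $\int p_k=\pi\Lambda$, so the Cauchy--Schwarz inequality gives the claim again. As $\tau\to0$ for $\Lambda\to\infty$, the system is null controllable in arbitrarily small time.

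\textit{Step 2: \eqref{eq:muntz} implies \eqref{eq:D}.} By Step 1, $H(r(\Lambda))\le3\tau(\Lambda)$, where $r(\Lambda)=(C_1\Lambda Q^4)^{-1}$. Let $N(\Lambda)$ be the number of $\lambda_l<\Lambda$. Then $d\ln Q/d\Lambda=N(\Lambda)/\Lambda$ almost everywhere, and
\begin{equation}\label{eq:hardy}
\int_0^{r(1)}\frac{H(r)}r\,dr\le3\int_1^\infty\tau(\Lambda)\frac{1+4N(\Lambda)}\Lambda\,d\Lambda .
\end{equation}
Moreover,
\[
\int_0^\infty\frac{N(\lambda)^2}{\lambda^2}d\lambda=\sum_k\frac{2k-1}{\lambda_k},\qquad
\sum_l\frac1{\Lambda_l}=\int_\Lambda^\infty\frac{N(\lambda)}{\lambda^2}d\lambda .
\]
By the first identity and \eqref{eq:muntz}, $N(\lambda)/\lambda\in L^2(0,\infty)$. By the second identity and Hardy's inequality, $\tau(\cdot)\in L^2(1,\infty)$. Hence the right side of \eqref{eq:hardy} is finite.

\textit{Step 3: {\rm(W)} implies \eqref{eq:muntz}.} For $n\ge2$, let $J=\{1,3\}\cup\{2,4,\dots,2n\}$ and
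\[
a_k=\lambda_k\prod_{l\in J\setminus\{k\}}\Big(1-\frac{\lambda_k}{\lambda_l}\Big)^{-1}\quad(k\in J),\qquad f(t)=\sum_{k\in J}a_ke^{-\zeta\lambda_kt}.
\]
Up to a sign, $f(t)$ is $\prod_{l\in J}\lambda_l$ times the divided difference of $\lambda\mapsto e^{-\zeta\lambda t}$ at the $n+2$ nodes $\lambda_l$, $l\in J$. By the Hermite--Genocchi formula,
\[
|f(t)|\le\lambda_1\frac{(\lambda_{2n}t)^{n+1}}{(n+1)!}\le\lambda_12^{-n}\qquad\text{for }0\le t\le\tau_n:=\frac n{2e\lambda_{2n}} .
\]
Next, \eqref{eq:hyp} and the product formula for the sine give, for $1\le p\le n$,
\[
\prod_{l\le n,\ l\ne p}\Big|1-\frac{\lambda_{2p}}{\lambda_{2l}}\Big|\ge\prod_{l\ge1,\ l\ne p}\Big|1-\frac{p^2}{l^2}\Big|=\frac12 .
\]
Including the two factors with indices $1$ and $3$, we get $|a_{2p}|\le C/\lambda_{2p}$. The coefficients $a_1$ and $a_3$ are bounded uniformly in $n$, because $\sum1/\lambda_l<\infty$, and $a_1\ge\lambda_1$.

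Define $\varphi$ by $\overline{\varphi_k}=a_k/b_k$ for $k\in J$, and $\varphi_k=0$ otherwise. Then $c\le|\varphi_1|\le\|\varphi\|\le C$ uniformly in $n$, and $\|\Phi_t^*\varphi\|=\|f\|_{L^2(0,t)}$. Let $E$ be the first coordinate axis. Normalizing $\varphi$, we find a fixed $\theta>0$ such that $D(C2^{-n})\ge\tau_n$ for all large $n$. By Theorem \ref{thm:nec}, (W) implies $\sum n/\lambda_{2n}<\infty$. This is equivalent to \eqref{eq:muntz}, since $k/\lambda_k$ is decreasing. Theorem \ref{thm:suff} closes the chain of implications.
\end{IEEEproof}

\section{Examples}\label{sec:ex}

\textit{Boundary control.} Consider $z_t=\zeta z_{\xi\xi}$ on $(0,\pi)$ with $z(t,0)=u(t)$ and $z(t,\pi)=0$, in the state space $H^{-1}(0,\pi)$. The coordinates $x_k=k^{-1}\int_0^\pi z\sin k\xi\,d\xi$ satisfy \eqref{eq:diag} with $\lambda_k=k^2$ and $b_k=\zeta$. The series \eqref{eq:muntz} is harmonic. Hence neither the heat equation nor the Schr\"odinger equation with this boundary control has the property (W). In contrast, take $z_t=-z_{\xi\xi\xi\xi}$ with $z(t,0)=z(t,\pi)=z_{\xi\xi}(t,\pi)=0$ and $z_{\xi\xi}(t,0)=u(t)$. The same coordinates give $\zeta=1$, $\lambda_k=k^4$ and $b_k=-1$, so this equation has the property (F).

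\textit{Spectra near the threshold.} For $\lambda_k=k^2\ln^p(k+1)$, $p\ge0$, and $b_k=1$, the system \eqref{eq:diag} has the property (F) if $p>1$. It does not even have the property (W) if $p\le1$.

\textit{Precision needed by the heat equation.} Let $p>0$ and $\omega(r)=r\exp(-(\ln\ln(1/r))^p)$ for small $r$. For large $j$, the numbers $k_j=\ln(1/r_j)$ satisfy $k_{j+1}=k_j+(\ln k_j)^p$. The number of them in $[e^n,e^{n+1})$ is of order $e^nn^{-p}$, so \eqref{eq:prec} holds if and only if $p>1$. In particular, even a relative error $1/\ln(1/\|x\|)$, which vanishes at the origin, prevents finite-time stabilization of \eqref{eq:frac} with $s=1$.

\section{Conclusion}

This paper related finite/fixed-time stabilization under sector-bounded quantization errors to the summability of halving times. For quasi-contractive semigroups with admissible control operators, this condition gives fixed-time stabilization at every quantization density. It is also necessary for groups, for the equations \eqref{eq:frac} with $s>1/2$, and for the diagonal systems \eqref{eq:diag}, \eqref{eq:hyp}. In these classes, either every sector $\delta\in(0,1)$ permits global stabilization in any prescribed time, or none permits even local finite-time convergence. The classical heat equation with a localized control belongs to the second kind. We have not obtained an exact criterion for arbitrary semigroups. That question, memoryless feedback in infinite dimensions, and robustness to model errors are left for future work.

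\end{document}
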